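\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{KAM}{Reversible KAM Theorem}
\newtheorem*{LIN}{Linearization Theorem}
\newtheorem*{HEN}{H\'enon-like Attractor Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\bE#1{\mathbf{E}_{#1}}
\def\bGamma{\boldsymbol{\Gamma}}
\def\En{\mathscr{E}}
\def\Rev{\mathcal{R}}

\title[Falling and Self-Stabilization of the Pendulum Skate]{Falling and Self-Stabilization of the Uncontrolled Pendulum Skate}
\author{Claude}
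\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when a rigid body on a frictionless blade stays up forever without control. The model is the figure skater of Gzenda and Putkaradze, with the center of mass displaced along the blade. We first find a function that is monotone along every motion above the ice, for laterally symmetric skaters satisfying explicit inequalities on their inertia. Almost every motion of such a skater falls; in particular, any offset along the blade destroys the stable motions of the integrable pendulum skate. Next, for symmetric skaters of realistic proportions, with a small tilt of the principal axes and a still smaller offset, we show that a set of motions of positive measure stays up if and only if the offset and the product of inertia have opposite signs. A slight lateral asymmetry then produces an attracting periodic spin. Finally, we show that a rigid body can be mounted on a blade so as to have an attracting periodic motion above the ice if and only if it is not a spherical top. The mounting uses a very long massless leg. It also has strange attractors for a set of energies of positive measure, on which the skater stays nearly upright and spends most of its time near the unstable sliding equilibrium.
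\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivating Example: Off-Center Pendulum Skate}
Take a rigid body attached to a blade. The blade stays in contact with horizontal ice, does not pitch, and slides without friction along its edge but never across it. The body is free to lean and to turn. Gzenda and Putkaradze~\cite{GP} introduced this model of a figure skater, and Garcia and Ohsawa~\cite{GO} named it the \textit{pendulum skate}.

Let $\{\bE1,\bE2,\bE3\}$ be a body frame based at the contact point, with $\bE1$ along the blade and the center of mass at $a\bE1+l\bE3$, where $l>0$. We call $a$ the \textit{offset}. Let $m$ be the mass, and let $\mathbb{I}=(I_{ij})$ be the inertia tensor about the center of mass, assumed positive definite. We write $I_i=I_{ii}$, and call the skater \textit{symmetric} if $I_{12}=I_{23}=0$.

For diagonal $\mathbb{I}$ and $a=0$, the system has two invariants linear in the velocities and is integrable~\cite{GP}. In this case, with $I_2>I_3$, Garcia and Ohsawa~\cite{GO} used the invariants to show that a fast upright spin is stable when $I_2<I_3+ml^2$. They found that upright sliding is unstable, and stabilized it with a rotor by extending the method of Controlled Lagrangians~\cite{BLM}.

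Both of these stability proofs need $a$ to vanish exactly. For $a\neq0$ the linear invariants are lost, and \cite{GP} reports numerical evidence of chaos. This leaves a basic question unanswered: \textit{can an off-center skater stay up at all, or does it need a controller?}

Energy conservation does not decide the question, because nonholonomic systems can be asymptotically stable within an energy level~\cite{ZBM}. Some bicycles balance themselves in this way~\cite{Ko}, and the passive walker of Coleman and Ruina~\cite{CR} has a stable gait although it cannot stand. Those devices have internal joints. The skater has none, and its straight motion is unstable for every mass distribution and every speed (Proposition~\ref{prop:sliding}). We therefore have to look at unsteady motions.

\subsection{Main Results and Outline}
After deriving the equations in Section~\ref{sec:model}, we show that both answers occur.

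In Section~\ref{sec:fall}, we consider symmetric skaters with $a\ne0$ and
\[
  I_2\ge I_3,\qquad a(aI_1+lI_{13})\ge0,\qquad lI_3+aI_{13}>0.
\]
Theorem~\ref{thm:fall} states that every motion either reaches the ice or tends to upright sliding, and that the second alternative has measure zero. No parameter needs to be small. The result covers the skater of \cite{GO} with any nonzero offset. For these skaters, sustained chaos is possible only along solutions that pass through the ice.

In Section~\ref{sec:spin}, we show that the sign condition is sharp near the integrable skater. We assume that $I_3\le I_2\le I_3+\frac23ml^2$, and that $I_{13}$ and $a/I_{13}$ are small and nonzero. Theorem~\ref{thm:spin} states that a symmetric skater then stays up on a set of positive measure if and only if $aI_{13}<0$. In that case every sufficiently small $I_{12}\neq0$ creates an attracting periodic spin.

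In Section~\ref{sec:slide}, we allow the blade to be placed freely, at the end of a long massless leg. Theorem~\ref{thm:slide} gives every body other than a spherical top a mounting with attracting periodic motions, and with strange attractors for a set of energies of positive measure. On these attractors the lean is arbitrarily small, and the skater is close to upright sliding for a fraction of time arbitrarily close to one. The conclusions persist under all small changes of the mass distribution. The mechanism is that an incipient fall turns into a fast spin, the spin lifts the skater, and the skater then unwinds into a new glide.

Strange attractors have been observed numerically in other nonholonomic systems, such as the rattleback~\cite{BM} and the Chaplygin sleigh in a potential well~\cite{Ku}. Our proofs use no numerical computation. The last steps in Section~\ref{sec:slide} follow a known route: from a heteroclinic cycle of saddle-foci~\cite{By,LTW} to a Shilnikov loop~\cite{Sh}, and from the loop to attractors~\cite{OS,Ho,MV}. Our contribution there is to find the cycle in the skater and to show that the energy unfolds it.

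The three theorems do not classify all mass distributions. In particular, we do not know the exact boundary between falling and staying up at large offsets.

\section{Pendulum Skate with General Mass Distribution}
\label{sec:model}
\subsection{Equations of Motion}
We choose units in which $m$, $l$, and the gravitational acceleration are all $1$. Let $\phi$ be the lean angle, so that the upward vertical has body components $\bGamma=(0,\sin\phi,\cos\phi)$. Let $\omega$ be the turning rate of the blade. The body angular velocity is $\dot\phi\,\bE1+\omega\bGamma$. Set $\bar I_1=1+I_1$ and
\[
  I(\phi)=\bGamma^T\mathbb{I}\bGamma,\qquad
  J(\phi)=I_{12}\sin\phi+I_{13}\cos\phi,\qquad
  C(\phi)=J(\phi)-a\cos\phi .
\]
Let $P$ and $Q$ be the horizontal components of the velocity of the center of mass, along and across the blade. The Lagrangian is
\[
  \tfrac12\bigl(P^2+Q^2+(I_1+\sin^2\phi)\dot\phi^2+2J\dot\phi\,\omega+I\omega^2\bigr)-\cos\phi,
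\]
and the blade imposes $Q-a\omega+\dot\phi\cos\phi=0$. With multiplier $\lambda$, and with subscripts denoting derivatives, the Lagrange--d'Alembert equations are
\begin{gather*}
  \dot P=\omega Q,\qquad \dot Q+\omega P=\lambda,\qquad \tfrac{d}{dt}(I\omega+J\dot\phi)=-a\lambda,\\
  (I_1+\sin^2\phi)\ddot\phi+\dot\phi^2\sin\phi\cos\phi+J\dot\omega-\tfrac12I_\phi\,\omega^2-\sin\phi=\lambda\cos\phi .
\end{gather*}
Eliminating $Q$ and $\lambda$ gives an analytic system in $(\phi,\dot\phi,\omega,P)$:
\begin{subequations}
\label{eq:skate}
\begin{align}
  \bar I_1\ddot\phi+C\dot\omega&=\sin\phi+\omega P\cos\phi+\tfrac12I_\phi\,\omega^2,\label{eq:lean}\\
  \dot N&=-a\omega P,\qquad\text{where}\quad N=(I+a^2)\omega+C\dot\phi,\label{eq:turn}\\
  \dot P&=\omega(a\omega-\dot\phi\cos\phi).\label{eq:P}
\end{align}
\end{subequations}
For $a=0$ and diagonal $\mathbb{I}$, this is the system of \cite{GO}, whose quasivelocities are $(\dot\phi,\,\omega,\,P-\omega\sin\phi)$. Equilibria, periodic motions, and attractors always refer to \eqref{eq:skate}, that is, to the motion modulo rigid displacements of the rink.

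\subsection{Energy and Symmetries}
The system conserves the energy
\[
  \En=\tfrac12\bigl(P^2+\bar I_1\dot\phi^2+2C\dot\phi\,\omega+(I+a^2)\omega^2\bigr)+\cos\phi .
\]
If $\phi$ is allowed to range over the whole circle, the energy levels are compact.

Reversing time and all velocities maps solutions to solutions. A symmetric skater has a second time-reversing symmetry,
\[
  \Rev(\phi,\dot\phi,\omega,P)=(-\phi,\dot\phi,\omega,-P).
\]
Replacing $(\bE1,\bE2)$ by $(-\bE1,-\bE2)$ changes the signs of $a$, $I_{13}$, and $I_{23}$. Hence we may assume $a\ge0$ in the proofs.

\begin{definition}
A motion \textit{falls} if $|\phi|$ reaches $\pi/2$, so that the center of mass reaches the ice. It \textit{stays up} if $|\phi(t)|<\pi/2$ for all $t\ge0$. A skater is \textit{self-stable} if it has a nonconstant periodic motion that stays up and is exponentially attracting within its energy level.
\end{definition}

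Such a periodic motion persists under small changes of the energy and of the skater. Thus self-stability is an open property, and a self-stable skater stays up for a nonempty open set of initial conditions.

\subsection{Sliding Equilibria}
For each $v\in\R$, the point $(0,0,0,v)$ is a \textit{sliding equilibrium}. The following extends the corresponding result of \cite{GO}.

\begin{proposition}[Instability of sliding]
\label{prop:sliding}
Every sliding equilibrium of every skater has an eigenvalue with positive real part.
\end{proposition}
\begin{proof}
The eigenvalues are $0$ and the roots of
\[
  D\lambda^3+v(aI_1+I_{13})\lambda^2-(I_3+a^2)\lambda-av,
\]
where $D=\bar I_1(I_3+a^2)-(I_{13}-a)^2$ is positive because the kinetic energy is positive definite. If all roots had nonpositive real part, all coefficients would be nonnegative.
\end{proof}

\section{Monotone Function and Falling}
\label{sec:fall}
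For a symmetric skater and $|\phi|<\pi/2$, define
\begin{equation}
\label{eq:Sigma}
  \Sigma=N+\frac{a(\bar I_1\dot\phi+C\omega)}{\cos\phi}=(I+aI_{13})\,\omega+\frac{k(\phi)}{\cos\phi}\,\dot\phi,
\end{equation}
where $k(\phi)=(aI_1+I_{13})\cos^2\phi+a\bar I_1\sin^2\phi$. The ratio $C/\cos\phi$ is constant. So \eqref{eq:lean} and \eqref{eq:turn} give
\begin{equation}
\label{eq:Sigmadot}
  \dot\Sigma=a\tan\phi\,\Bigl(1+(I_2-I_3)\,\omega^2\cos\phi+\frac{\bar I_1\dot\phi^2}{\cos\phi}\Bigr),
\end{equation}
in which $P$ no longer appears.

\begin{theorem}[Falling]
\label{thm:fall}
Suppose that the skater is symmetric, that $a\neq0$, and that
\begin{equation}
\label{eq:fall}
  I_2\ge I_3,\qquad a(aI_1+I_{13})\ge0,\qquad I_3+aI_{13}>0 .
\end{equation}
Then every motion that stays up converges to a sliding equilibrium. Lebesgue almost every motion starting in $|\phi|<\pi/2$ falls in finite time.
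\end{theorem}
\begin{proof}
Assume $a>0$. Since $I+aI_{13}\ge I_3+aI_{13}>0$, we may define
\[
  f(\phi)=\int_0^\phi\frac{\cos u\,du}{I(u)+aI_{13}},\qquad W=P+f(\phi)\,\Sigma .
\]
By \eqref{eq:P} and \eqref{eq:Sigma}, the terms in $\omega\dot\phi$ cancel from $\dot W$, leaving
\[
  \dot W=a\omega^2+\frac{k}{I+aI_{13}}\,\dot\phi^2+f\dot\Sigma .
\]
Here $k\ge0$ by \eqref{eq:fall}, and $f$ has the sign of $\phi$. Hence \eqref{eq:Sigmadot} gives, for some $c>0$,
\begin{equation}
\label{eq:Wdot}
  \dot W\ge a(\omega^2+f\tan\phi)\ge c\,(\omega^2+\phi^2).
\end{equation}

Consider a motion that stays up. Its velocities and accelerations are bounded because its energy level is compact. Therefore $W$ differs by a bounded function from $\frac{d}{dt}\Theta(\phi)$, where $\Theta(\phi)=a\bar I_1\int_0^\phi f(u)\sec u\,du$.

If $W\to\infty$, then $\Theta(\phi(t))\to\infty$, and so $|\phi|\to\pi/2$. The limit set of the motion then contains a solution with $\phi\equiv\pm\pi/2$. This is impossible, since $C=I_\phi=\cos\phi=0$ there and \eqref{eq:lean} would read $0=\pm1$.

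Thus $W$ is bounded, and $\omega^2+\phi^2$ is integrable by \eqref{eq:Wdot}. It has bounded derivative, so $\omega\to0$ and $\phi\to0$. Then $\dot\phi\to0$ because $\ddot\phi$ is bounded, and $P$ converges by conservation of energy. This proves the first assertion.

By Proposition~\ref{prop:sliding} and the center-stable manifold theorem, each sliding equilibrium has a neighborhood such that the forward orbits remaining in it lie on a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover the line of equilibria. A motion that stays up lies on one of these submanifolds at some integer time, so its initial point belongs to a countable union of null sets.
\end{proof}

\begin{remark}
The function $W$ belongs to the family in which Gzenda and Putkaradze looked for invariants \cite[Eq.~(18)]{GP}. For $a=I_{13}=0$ it is their invariant $J_2$. They showed that its derivative cannot be made to vanish when $a\neq0$. The observation here is that the terms which remain can all be given one sign.
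\end{remark}

\begin{example}[The skater of \cite{GO} with an offset]
If $\mathbb{I}$ is diagonal and $I_2\ge I_3$, then \eqref{eq:fall} holds for every $a\ne0$. So almost every motion falls, however small the offset and however fast the initial spin.
\end{example}

\section{Self-Stabilization of Spinning}
\label{sec:spin}
\subsection{Criterion for Staying Up}
When $aI_{13}<0$ and $a$ is small, the coefficient $k$ has the opposite sign to $a$ near the upright position. An oscillation of the lean can then cancel the growth of $W$.

\begin{theorem}[Staying up near the integrable skater]
\label{thm:spin}
Fix $I_1,I_2,I_3$ with $0\le I_2-I_3\le2/3$, and let $I_{23}=0$. There is $c>0$ such that the following hold whenever $0<|I_{13}|<c$ and $0<|a|<c\,|I_{13}|$.
\begin{enumerate}[(i)]
\item If $I_{12}=0$, the initial conditions that stay up have positive Lebesgue measure if and only if $aI_{13}<0$.
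\item If $aI_{13}<0$ and $0<|I_{12}|<c\,|I_{13}|$, the skater is self-stable. The lean along the attracting periodic motion is $O(|a/I_{13}|^{1/4})$.
\end{enumerate}
\end{theorem}

The numerical example of \cite{GO} has $I_2-I_3\simeq0.27$ in our units, and a thin uniform rod standing on its end has $I_2-I_3\simeq1/3$. Both satisfy the hypothesis on the moments.

We shall use the following result; see Sevryuk~\cite{Se} and Broer, Huitema, and Sevryuk~\cite{BHS}.

\begin{KAM}
Let $\varrho$ be analytic near a closed disk in $\R^2$, with $d\varrho\ne0$. Consider analytic maps of the product of a circle and this disk that are reversible under $(\vartheta,\mathbf{J})\mapsto(-\vartheta,\mathbf{J})$. If such a map is sufficiently close, on a fixed complex neighborhood, to $(\vartheta,\mathbf{J})\mapsto(\vartheta+\varrho(\mathbf{J}),\mathbf{J})$, then its invariant circles fill a set of positive measure.
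\end{KAM}

\subsection{Return Map}
Assume that $a>0>I_{13}$. We work near the spin rate $\Omega=(1+I_3-I_2)^{-1/2}$, which is the stability threshold found in \cite{GO}. Introduce small parameters $b,\eta,\chi$ by
\[
  I_{13}=-bI_3,\qquad a=b\eta^4,\qquad I_{12}=bI_3\chi/\eta .
\]
Put $f_0(\phi)=\int_0^\phi\cos u\,du/I(u)$ and $W_0=P+Nf_0$, and scale the variables as
\[
  \tau=\eta t,\qquad \phi=\eta x,\qquad W_0=\eta^3w,\qquad N=I_3\Omega\,(1+\eta^2n).
\]
Primes denote $d/d\tau$. On bounded sets of $(x,x',w,n)$,
\[
  \omega=\Omega+O(\eta^2),\qquad P=-\Omega\eta x+O(\eta^3),\qquad C=-bI_3\bigl(1-\chi x+O(\eta^2)\bigr).
\]
From \eqref{eq:skate} we obtain
\begin{align*}
  \dot W_0&=a\omega(\omega-Pf_0)+(a^2\omega+C\dot\phi)\,\dot\phi\cos\phi/I,\\
  \Bigl(\bar I_1-\frac{C^2}{I+a^2}\Bigr)\ddot\phi&=\sin\phi+\omega P\cos\phi+\tfrac12I_\phi\,\omega^2
  +\frac{C\,(I_\phi\dot\phi\,\omega+C_\phi\dot\phi^2+a\omega P)}{I+a^2}.
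\end{align*}
The first right-hand side is $O(\eta^4)$. The second is $O(\eta^3)$, because the terms of order $\eta$ cancel by the choice of $\Omega$. Hence the scaled system is analytic in $(b,\eta,\chi)$ at the origin.

Define a function $H$, and a label $\mu$ for the energy levels, by
\[
  \En=1+\frac{N^2}{2I_3}+\eta^4H=1+\tfrac12I_3\Omega^2(1+\eta^2\mu)^2 .
\]
For $b=0$, both $N$ and $W_0$ are constant, and $\phi$ moves with mass $\bar I_1$ in the potential $\frac12(W_0-Nf_0)^2+N^2/(2I)+\cos\phi$. The terms of $\En$ that involve $b$ are $O(\eta^4)$. Expanding the potential shows that $H$ is analytic in the parameters, that $n=\mu+O(\eta^2)$, and that at $b=\eta=0$ the motion of $x$ is that of the Duffing oscillator with energy
\begin{equation}
\label{eq:Duffing}
  H=\tfrac12\bar I_1x'^2+U(x)-\Omega wx,\qquad U(x)=\mu x^2-\tfrac d4x^4,
\end{equation}
where
\[
  d=\frac12+\frac{2\Omega^2(I_2-I_3)}{I_3}\Bigl(\frac23-I_2+I_3\Bigr)>0 .
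\]
The equation for $W_0$, and \eqref{eq:turn} together with conservation of energy, give
\[
  w'=b\bigl(\Omega^2-(1-\chi x)x'^2+O(\eta^2)\bigr),\qquad H'=-b\bigl(\Omega^3x+O(\eta^2)\bigr).
\]

Take $\mu>0$, and use $(w,H)$ as coordinates on the section $\{x=0,\ x'>0\}$ of the energy level. Near a closed orbit of \eqref{eq:Duffing} with $w=0$, the return map is
\[
  (w,H)\mapsto(w,H)+b\,\mathbf{V}(w,H;\mu,\chi,\eta,b)
\]
with $\mathbf{V}$ analytic. To express $\mathbf{V}$, set $T_j=\oint x^jd\tau$ and $S_j=\bar I_1\oint x^jx'\,dx$ along the closed orbits of \eqref{eq:Duffing}. Then
\begin{equation}
\label{eq:V}
  \mathbf{V}\big|_{b=\eta=0}=\Bigl(\Omega^2T_0-\frac{S_0-\chi S_1}{\bar I_1},\ -\Omega^3T_1\Bigr).
\end{equation}
Differentiation under the integral sign gives
\begin{equation}
\label{eq:ST}
  \partial_HS_j=T_j,\qquad \partial_wS_j=\Omega T_{j+1},\qquad\text{and hence}\qquad \partial_wT_j=\Omega\,\partial_HT_{j+1}.
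\end{equation}

\begin{lemma}
\label{lem:center}
Let $\chi=0$. For $\mu$ in some open interval of positive numbers, the field \eqref{eq:V} has a zero $(0,H(\mu))$ with eigenvalues $\pm i\nu(\mu)$, where $\nu>0$ and $d\nu/d\mu\ne0$.
\end{lemma}
\begin{proof}
The first component of \eqref{eq:V} is even in $w$ and the second is odd. On $w=0$ the field is $(T_0(\Omega^2-K),0)$, where $K$ is the time average of $x'^2$. At a zero on this line, the Jacobian has zero diagonal, and by \eqref{eq:ST} its determinant is
\begin{equation}
\label{eq:nu}
  -\Omega^4\,T_0\,\partial_HK\,\partial_HT_2 .
\end{equation}

We claim that $\partial_HT_2>0$ on $w=0$. Between $0$ and the maximum of $U$, the function $\sqrt U=x\sqrt{\mu-dx^2/4}$ is increasing and concave. Its inverse $X$ is therefore increasing and convex. Substituting $U=H\sin^2u$ gives
\[
  T_2=\sqrt{8\bar I_1}\int_0^{\pi/2}(X^2\,DX)\bigl(\sqrt H\sin u\bigr)\,du,
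\]
where $DX$ is the derivative of $X$. The claim follows.

Let $K_1(E)$ be the value of $K$ for $\mu=1$, $w=0$, and $H=E$. It is positive and tends to $0$ as $E\downarrow0$. It also tends to $0$ at the separatrix, where $T_0\to\infty$ while $S_0$ stays bounded. So there is an interval $(E_1,E_2)$, with $E_1>0$, on which $dK_1/dE<0$ and at whose left end $dK_1/dE=0$.

The scaling $x(\tau)\mapsto\sqrt\mu\,x(\sqrt\mu\,\tau)$ shows that $K=\mu^2K_1(H/\mu^2)$. Thus each $E\in(E_1,E_2)$ gives a zero of \eqref{eq:V}, with $\mu^2=\Omega^2/K_1(E)$ and $H=\mu^2E$, and $\mu$ is a coordinate on this interval. The determinant \eqref{eq:nu} is positive there and tends to $0$ as $E\downarrow E_1$. Its square root $\nu$ is therefore nonconstant, and we pass to a subinterval.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spin}}
If $I_{12}=0$ and $aI_{13}>0$, then Theorem~\ref{thm:fall} applies. This gives the ``only if'' part of (i).

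Now let $a>0>I_{13}$. Taking $c$ small makes $(b,\eta,\chi)$ as small as we wish. Restrict $\mu$ to a compact subinterval of the interval in Lemma~\ref{lem:center}. By the implicit function theorem, the zero of $\mathbf{V}$ continues uniquely and analytically. It is a fixed point of the return map with non-real multipliers.

Suppose that $\chi=0$. The return map is reversible under $\Rev(w,H)=(-w,H)$. By uniqueness, the fixed point lies on $w=0$. Its multipliers are therefore $e^{\pm i\varrho(\mu)}$. Since $\varrho/b$ is $C^1$-close to $\nu$, we have $d\varrho/d\mu\neq0$.

Keep $b$ and $\eta$ fixed. After translating the fixed point to the origin, a diagonal scaling depending on $\mu$ turns the linear part into a rotation and preserves $\Rev$. Take polar coordinates with angle $\vartheta$ and radius $\eps r$, where $1\le r\le2$, such that $\Rev$ is $\vartheta\mapsto-\vartheta$. The map becomes
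\[
  (\vartheta,r,\mu)\mapsto(\vartheta+\varrho(\mu),r,\mu)+O(\eps).
\]
For small $\eps$, the Reversible KAM Theorem gives invariant circles of positive total measure in the three-dimensional section. The motions through them have $\phi=O(\eta)$ for all time. This proves (i).

For general $\chi$, the product of the multipliers is $1+b\mathcal{D}$, where $\mathcal{D}=\operatorname{tr}D\mathbf{V}+b\det D\mathbf{V}$ is evaluated at the fixed point. The function $\mathcal{D}$ is analytic, and we have just seen that it vanishes for $\chi=0$. At $b=\eta=0$, equations \eqref{eq:V} and \eqref{eq:ST} give
\[
  \mathcal{D}=\Omega(\chi T_2-T_1)/\bar I_1=\chi\,\Omega T_2/\bar I_1,
\]
because $T_1=0$ at the fixed point. Hence $\mathcal{D}$ has the sign of $\chi$ for all small parameters. The multipliers are complex conjugates, so the periodic motion attracts if $\chi<0$ and repels if $\chi>0$. In the second case, the motion obtained by reversing all velocities attracts. This proves (ii). \qed

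\begin{remark}
As with the rattleback, the handedness of the body selects the stable sense of spin. Here the stable motion is a wobbling one. A steady spin is impossible for $a\neq0$, because \eqref{eq:P} forces $\omega=0$ at every equilibrium.
\end{remark}

\section{Self-Stabilization of Sliding}
\label{sec:slide}
\subsection{Attractors near the Sliding Equilibrium}
To \textit{mount} a rigid body is to attach a massless blade rigidly to it, in any position and orientation with $l>0$. A \textit{spherical top} is a body with three equal principal moments. By a \textit{strange attractor} we mean a compact invariant set that has a dense orbit, has a basin with nonempty interior, and carries a Sinai--Ruelle--Bowen measure with a positive Lyapunov exponent.

For $v>0$, let $\mathcal{M}_v=\{\En=1+v^2/2\}$. This three-dimensional level contains the sliding equilibria $O_\pm=(0,0,0,\pm v)$.

\begin{theorem}[Self-stabilization of sliding]
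\label{thm:slide}
Take a rigid body that is not a spherical top, and let $0<\phi_0<\pi/2$. The body can be mounted so that the resulting skater, and every skater sufficiently close to it, has the following property. There is a speed $v_*>0$, every neighborhood of which contains
\begin{enumerate}[(i)]
\item an interval of speeds $v$ for which the flow on $\mathcal{M}_v$ has an exponentially attracting periodic motion, and
\item a set of speeds $v$ of positive measure for which the flow on $\mathcal{M}_v$ has a strange attractor.
\end{enumerate}
These attractors lie in $|\phi|<\phi_0$. The long-run fraction of time that their motions spend within any fixed distance of $O_-$ tends to one as $v\to v_*$.
\end{theorem}

\begin{corollary}
A rigid body has a self-stable mounting if and only if it is not a spherical top.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:slide}. A spherical top mounted with $a\neq0$ satisfies the hypotheses of Theorem~\ref{thm:fall}, so no nonconstant periodic motion stays up. If $a=0$, then $N$ is an invariant that is not constant on any open subset of an energy level. This excludes an attracting periodic motion.
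\end{proof}

\begin{remark}
The leg in Theorem~\ref{thm:slide} is very long compared with the body, and we give no bound on its length. Also, the model treats contact with the ice as a two-sided constraint, and we do not claim that the normal reaction keeps its sign on these attractors. Neither issue arises in Theorem~\ref{thm:spin}, where the proportions are prescribed and the vertical acceleration is small.
\end{remark}

The rest of the section proves Theorem~\ref{thm:slide}. The auxiliary symbols of Section~\ref{sec:spin} are no longer in use.

\subsection{Long-Leg Limit}
Choose two principal axes with unequal moments, and take $\bE1$ and $\bE3$ in their plane, at $45^\circ$ to them. With a suitable orientation, the skater is symmetric and $I_{13}<0$. In our units $\mathbb{I}=\delta\hat{\mathbb{I}}$, where $\hat{\mathbb{I}}$ is fixed, $\hat I_3=1$, $\hat I_{13}=-b<0$, and $\delta\to0$ as the leg is lengthened. We set $a=\delta\alpha$. We shall first choose $\alpha$ large and then $\delta$ small.

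After division of \eqref{eq:turn} by $\delta$, the matrix multiplying $(\ddot\phi,\dot\omega)$ in \eqref{eq:skate} is triangular at $\delta=0$, with diagonal $(1,\hat I)$. So the vector field is analytic in $\delta$ at $0$. By \eqref{eq:Sigma} and \eqref{eq:Sigmadot}, the limiting system is
\[
  \ddot\phi=\sin\phi+\omega P\cos\phi,\qquad \dot P=-\omega\dot\phi\cos\phi,\qquad
  \frac{d\hat\Sigma}{dt}=\alpha\tan\phi\,\Bigl(1+\frac{\dot\phi^2}{\cos\phi}\Bigr),
\]
where
\[
  \hat\Sigma=\hat I\,\Bigl(\omega-\frac{B\dot\phi}{\cos\phi}\Bigr),\qquad B=\frac{b\cos^2\phi-\alpha\sin^2\phi}{\hat I}.
\]
The limiting energy level is $P^2+\dot\phi^2=v^2+2(1-\cos\phi)$. Parametrize the speed by
\[
  v^2=\alpha\eps^3,\qquad \eps\in\mathcal{I}_\alpha=[\alpha^{-3/4},\alpha^{-2/3}],
\]
and put
\[
  t=\eps\tau/v,\qquad \phi=\eps y,\qquad P+i\dot\phi=v\,re^{i\psi},\qquad \hat\Sigma=vs/\eps .
\]
Then $(y,\psi,s)$ are coordinates on the part of the level with $|\phi|<\pi/2$, and
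\begin{equation}
\label{eq:scaled}
  y'=r\sin\psi,\qquad \psi'=F_y\,s+\eps Br\sin\psi+r_y\cos\psi,\qquad s'=Gy,
\end{equation}
where
\[
  r^2=1+\frac{2(1-\cos\eps y)}{v^2},\qquad
  F(y)=\int_0^y\frac{\cos\eps u}{\hat I(\eps u)}\,du,\qquad
  G=\frac{\tan\eps y}{\eps y}\Bigl(1+\frac{v^2r^2\sin^2\psi}{\cos\eps y}\Bigr).
\]
The counterpart of $W$ is
\begin{equation}
\label{eq:w}
  w=r\cos\psi+sF(y),\qquad\text{with}\qquad w'=Fs'-\eps Br^2\sin^2\psi .
\end{equation}
In these coordinates $O_+=(0,0,0)$, $O_-=(0,\pi,0)$, and $\Rev(y,\psi,s)=(-y,\pi-\psi,s)$. For small $\delta>0$, the same functions $(y,\psi,s)$ are coordinates on $\mathcal{M}_v$ near any given compact part of the limiting level, and the flow there is an $\Rev$-reversible analytic perturbation of \eqref{eq:scaled}.

As $\alpha\to\infty$, the numbers $\eps$, $v$, $\eps/v$, and $\alpha\eps^2$ tend to $0$ uniformly on $\mathcal{I}_\alpha$. Hence $r,F_y,G\to1$ and $B\to b$, together with all derivatives, for bounded $y$. So \eqref{eq:scaled} converges on compact sets to
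\begin{equation}
\label{eq:limit}
  y'=\sin\psi,\qquad\psi'=s,\qquad s'=y,
\end{equation}
that is, to $\psi'''=\sin\psi$. The eigenvalues of \eqref{eq:limit} at $O_\pm$ are the cube roots of $\pm1$. Thus $W^u(O_+)$ and $W^s(O_-)$ are curves, whereas $W^s(O_+)$ and $W^u(O_-)$ are surfaces.

\subsection{Heteroclinic Cycle}
\begin{lemma}
\label{lem:limit}
The system \eqref{eq:limit} has the following properties.
\begin{enumerate}[(i)]
\item $W^u(O_-)$ and $W^s(O_+)$ intersect transversally along an orbit.
\item Along one branch of $W^u(O_+)$, we have $s\to\infty$ and $y\to Y$, where $0<Y<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:limit}.
\end{proof}

Part (ii) says that the fall is arrested by a spin. We next show that the small term $\eps Br\sin\psi$ in \eqref{eq:scaled} brings the skater back to the vertical, after exponentially many turns.

Choose a point on this branch at which $\cos\psi=0$, $|y-Y|<Y/10$, and $s>\max(20,40/Y)$. Call its angle $\psi_0$. For large $\alpha$, the corresponding branch $\gamma$ of \eqref{eq:scaled} crosses $\psi=\psi_0$ at a nearby point that satisfies the same inequalities. For as long as $\psi'>0$, we follow $\gamma$ using $\xi=\psi-\psi_0\ge0$ as independent variable. Let $(y_n,s_n)$ be the value of $(y,s)$ at $\xi=n\pi$.

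\begin{lemma}[Rising in a spin]
\label{lem:rise}
There are $c_1,c_2>0$ such that the following holds for \eqref{eq:scaled}, for all large $\alpha$ and all $\eps\in\mathcal{I}_\alpha$. For some $n\le e^{c_2/\eps}$, we have $\psi'>0$ on $0\le\xi\le n\pi$ and $y_n<0$. On this interval $|y|<2Y$. Moreover, $y_j>0$ for all $j\le e^{c_1/\eps}$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:rise}.
\end{proof}

Write the eigenvalues at $O_-$ as $-\lambda$ and $\rho\pm i\nu$, with $\lambda,\rho,\nu>0$, and put $\kappa=\lambda/\rho$ and $\beta=\nu/\rho$. We shall need the following form of Sternberg's theorem with parameters; see Takens~\cite{Ta} and Il'yashenko and Yakovenko~\cite{IY}.

\begin{LIN}
Given $k$ and a bound on the ratios of the real parts of the eigenvalues, there is an order $K$ with the following property. If a hyperbolic equilibrium obeys this bound and has no resonances of order at most $K$, then every smooth local family through it is linearized by coordinates that are $C^k$ jointly in the state and the parameters.
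\end{LIN}

Taking real parts in a resonance at $O_-$ of order at most $K$ shows that $\kappa$ belongs to a finite set of rationals. We may therefore fix $\kappa_1\in(2,\frac{11}5)$ such that the theorem applies with $k=10$ whenever
\begin{equation}
\label{eq:kappa}
  2<\kappa<\kappa_1 .
\end{equation}

\begin{proposition}[Heteroclinic cycle]
\label{prop:cycle}
Let $\alpha$ be sufficiently large, and then let $\delta>0$ be sufficiently small. There are $\eps_*\in\mathcal{I}_\alpha$ and $n$ such that $y_n(\eps)$ has an isolated zero at $\eps_*$. At $\eps_*$, the branch $\gamma$ joins $O_+$ to $O_-$, the surfaces $W^u(O_-)$ and $W^s(O_+)$ meet transversally along an orbit, and \eqref{eq:kappa} holds. Both connections lie in $|\phi|<\phi_0/2$.
\end{proposition}
\begin{proof}
The trace of the linearization of \eqref{eq:scaled} at $O_-$ is $2\rho-\lambda=-\eps b<0$, and $\kappa\to2$ as $\alpha\to\infty$. So \eqref{eq:kappa} holds throughout $\mathcal{I}_\alpha$ for large $\alpha$. The transverse connection of Lemma~\ref{lem:limit} persists as well. On this connection, and on the part of $\gamma$ up to the end of the interval in Lemma~\ref{lem:rise}, $y$ is bounded independently of $\alpha$. Hence the lean there is $O(\alpha^{-2/3})$.

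Fix $\alpha$ so large that these statements hold, that this lean is less than $\phi_0/4$, and that $c_1\alpha^{3/4}>c_2\alpha^{2/3}$. Since $\mathcal{I}_\alpha$ is compact, the following remain true for small $\delta>0$: condition \eqref{eq:kappa}, the transversality, the lean bound with $\phi_0/2$, and the existence for each $\eps$ of a negative $y_n$ that is reached with $\psi'>0$. The bounds on the indices in Lemma~\ref{lem:rise} also remain true at the two endpoints of $\mathcal{I}_\alpha$. Fix such a $\delta$. Each $y_n$ is analytic in $\eps$ where it is defined, because unstable manifolds of hyperbolic equilibria depend analytically on parameters.

Let $n(\eps)$ be the least $n$ with $y_n(\eps)\le0$. It is finite on $\mathcal{I}_\alpha$, and
\[
  n(\alpha^{-3/4})>e^{c_1\alpha^{3/4}}>e^{c_2\alpha^{2/3}}\ge n(\alpha^{-2/3}).
\]
So $n(\cdot)$ fails to be locally constant at some $\eps_*$. Put $n=n(\eps_*)$. The earlier $y_j$ are positive near $\eps_*$. Hence $y_n(\eps_*)=0$, and $y_n$ does not vanish identically near $\eps_*$. By analyticity, the zero is isolated.

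A point with $y=\cos\psi=0$ is fixed by $\Rev$. Therefore $\gamma=\Rev\gamma$ at $\eps_*$, and $\gamma$ ends at $\Rev O_+=O_-$. Its second half obeys the same lean bound as its first.
\end{proof}

\subsection{Homoclinic Loop and Attractors}
Choose linearizing coordinates $(\zeta,z)\in\mathbb{C}\times\R$ near $O_-$, in which $\zeta'=(\rho+i\nu)\zeta$ and $z'=-\lambda z$. Scale them so that $\{|\zeta|\le1,\ |z|\le1\}$ is a small neighborhood of $O_-$. An orbit entering at $(\zeta,1)$, with $\zeta\ne0$, leaves at the point $(e^{i\theta},z)$ given by
\begin{equation}
\label{eq:local}
  \theta=\arg\zeta-\beta\log|\zeta|,\qquad z=|\zeta|^\kappa .
\end{equation}

\begin{proposition}[Homoclinic loop]
\label{prop:loop}
There are values of $\eps$ arbitrarily close to $\eps_*$ at which $O_-$ has a homoclinic loop that lies in $|\phi|<\phi_0$ and splits with nonzero speed as $\eps$ varies.
\end{proposition}
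\begin{proof}
Choose the sign of $z$ so that the branch $\Rev\gamma$ of $W^s(O_-)$ enters at $(0,1)$. On the section $\psi=\psi_0+n\pi$, the orbit $\gamma$ passes through $(y_n,s_n)$, and $\Rev\gamma$ passes through $(-y_n,s_n)$. The flow maps this section to $\{z=1\}$ by a local diffeomorphism. Hence $\gamma$ enters at
\[
  \zeta(\eps)=(\eps-\eps_*)^j\,Z(\eps),
\]
where $j\ge1$ is the order of the zero of $y_n$, and $Z$ is $C^1$ with $Z(\eps_*)\neq0$.

By transversality, $W^s(O_+)$ meets the cylinder $|\zeta|=1$ in a $C^1$ graph $\theta=\theta_1(z,\eps)$ for small $|z|$. Let $\Xi(\eps)$ be the value of $\theta-\theta_1(z,\eps)$ at the exit point of $\gamma$. By \eqref{eq:local}, as $\eps\downarrow\eps_*$,
\[
  \Xi\to+\infty,\qquad \frac{d\Xi}{d\eps}=-\frac{j\beta}{\eps-\eps_*}+O\bigl(|\log(\eps-\eps_*)|\bigr).
\]
So $\Xi$ crosses $2\pi\mathbb{Z}$ infinitely often with nonzero derivative. Each crossing gives a loop at $O_+$ that splits with nonzero speed, and these loops converge to the cycle. Their images under $\Rev$ are the required loops.
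\end{proof}

\begin{proposition}[Rescaling]
\label{prop:henon}
Suppose that a smooth one-parameter family of three-dimensional flows has a homoclinic loop that splits with nonzero speed, at an equilibrium whose eigenvalues $-\lambda$, $\rho\pm i\nu$ are as above and satisfy \eqref{eq:kappa}. Then there is a sequence of parameter intervals converging to the homoclinic value, and a sequence $\mathsf{b}\downarrow0$, with the following property. On each interval, a return map near the loop becomes, after a change of coordinates and an affine change of parameter,
\begin{equation}
\label{eq:henon}
  (x_1,x_2)\mapsto\bigl(1-Mx_1^2+\sqrt{\mathsf{b}}\,x_2,\ \pm\sqrt{\mathsf{b}}\,x_1\bigr)+o(\mathsf{b}^4).
\end{equation}
The remainder is measured in $C^4$ on $|x_1|,|x_2|\le4$, $\frac14\le M\le3$. Along the sequence, the return time tends to infinity, while the time per return spent outside any fixed neighborhood of the equilibrium stays bounded.
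\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:henon}.
\end{proof}

The last ingredient is due to Benedicks and Carleson~\cite{BC}, Mora and Viana~\cite{MV}, and Benedicks and Young~\cite{BY}; see also \cite{BV}. Their hypotheses allow much larger remainders than we need.

\begin{HEN}
If $\mathsf{b}>0$ is sufficiently small and the remainder in \eqref{eq:henon} has $C^4$ norm at most $\mathsf{b}^4$, then the map has a strange attractor for a set of $M\in(1,2)$ of positive measure.
\end{HEN}

\begin{proof}[Proof of Theorem~\ref{thm:slide}]
Take the mounting of Proposition~\ref{prop:cycle}, and a loop from Proposition~\ref{prop:loop} for which \eqref{eq:kappa} still holds. The splitting of the loop has a simple zero as a function of $v$. By the implicit function theorem, every nearby skater, symmetric or not, has such a loop at some speed $v_*$. This loop again lies in $|\phi|<\phi_0$ and satisfies \eqref{eq:kappa}.

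Apply Proposition~\ref{prop:henon} with $v$ as the parameter. The map $x\mapsto1-x^2/2$ has the fixed point $\sqrt3-1$, with multiplier $1-\sqrt3$. So for small $\mathsf{b}$, the map \eqref{eq:henon} has an exponentially attracting fixed point for an interval of $M$ around $1/2$. This gives (i). Suspending the attractors given by the H\'enon-like Attractor Theorem gives (ii). All these attractors lie near the loop, which gives the bound on the lean. The statement on the fraction of time follows from the last sentence of Proposition~\ref{prop:henon}.
\end{proof}

\appendix
\section{Some Proofs}
\subsection{Proof of Lemma~\ref{lem:limit}}
\label{app:limit}
For \eqref{eq:limit} we have $w=\cos\psi+sy$ and $w'=y^2$.

(i) Connections of this kind are classical for third-order equations; compare \cite{KH}. We shoot from the fixed set of $\Rev$. Start at $(y,\psi,s)=(0,\pi/2,-p)$, with $p>0$. The orbit enters the strip $|\psi|<\pi/2$, and $w>0$ for $\tau>0$. If the orbit reaches the boundary of the strip again, then $sy=w>0$ there, so it crosses transversally. Hence the values of $p$ for which it first leaves through $\pi/2$, and those for which it first leaves through $-\pi/2$, form disjoint open sets.

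Both sets are nonempty. Indeed,
\[
  \psi(\tau)=\frac\pi2-p\tau+\frac12\int_0^\tau(\tau-u)^2\sin\psi(u)\,du .
\]
For $p=4$, $\psi$ decreases on $[0,1]$ and $\psi(1)<-\pi/2$. For $p<1/12$, we have $|\psi-\pi/2|<1$ on $[0,1]$, so $\sin\psi>1/2$ there and $\psi(1)>\pi/2$.

By connectedness, the orbit stays in the strip forever for some $p$. Then $\psi$ and $\psi'''$ are bounded, and Taylor's formula shows that $\psi'$ and $\psi''$ are bounded too. The limit set is invariant and lies in $\{y=0\}$, so it is $\{O_+\}$. The initial point is fixed by $\Rev$, so the orbit tends to $O_-$ in backward time.

Let $\Pi$ be the tangent plane of $W^s(O_+)$ at the initial point. Since $\cos\psi>0$ for $\tau>0$, the variational equation has a matrix with nonnegative entries. A nonzero solution starting in the closed positive octant therefore cannot decay, and so $\Pi$ meets that octant only at $0$. The tangent plane of $W^u(O_-)$ is the image of $\Pi$ under $D\Rev=\operatorname{diag}(-1,-1,1)$. A plane invariant under this map contains $(0,0,1)$ or $(1,0,0)$. Thus the two tangent planes differ.

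(ii) Take the branch that leaves $O_+$ in the direction $(1,1,1)$. Along it $w>1$, so $sy=w-\cos\psi>0$, and both $s$ and $y$ stay positive. Moreover,
\[
  \frac{w-1}{s}\le y\le\frac{w+1}{s},\qquad
  \Bigl(\frac{w\mp1}{s}\Bigr)'=\frac{y\,(\pm1-\cos\psi)}{s^2}.
\]
The lower bound is positive and nondecreasing, and the upper bound is nonincreasing. Hence $s\to\infty$. The gap $2/s$ between the bounds then tends to $0$, so $y$ has a finite positive limit. \qed

\subsection{Proof of Lemma~\ref{lem:rise}}
\label{app:rise}
Here $c$ and $c'$ denote positive constants that are independent of $\alpha$ and $\eps$ and may change from line to line. For large $\alpha$ and $|y|\le2Y$, we have
\[
  r,F_y,G\in[0.99,1.01],\qquad b/2\le B\le2b,\qquad \eps Br+|r_y|\le1 .
\]
In this region $s/2\le\psi'\le2s$ whenever $s\ge10$. Note also that $\sin^2\psi=\cos^2\xi$.

\textit{Step 1: the lean returns to zero.} Let $[0,\xi_1)$ be the maximal interval on which $0<y<2Y$. On it $s$ increases, and
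\begin{equation}
\label{eq:s2}
  0.99\,y\le\frac{d(s^2)}{d\xi}\le9Y .
\end{equation}
By \eqref{eq:w},
\[
  d\Bigl(F(y)+\frac{r\cos\psi}{s}\Bigr)=-\frac{r\cos\psi}{s^2}\,ds-\eps\,dS,\qquad\text{where}\quad
  S(\xi)=\int_0^\xi\frac{Br^2\sin^2\psi}{s\,\psi'}\,d\xi .
\]
Since $s$ increases, integration gives
\begin{equation}
\label{eq:drift}
  \bigl|F(y(\xi))-F(y_0)+\eps S(\xi)\bigr|\le4/s_0\le Y/10 .
\end{equation}
We have $0.89Y\le F(y_0)\le1.12Y$. It follows that $y<1.3Y$ and $\eps S<1.3Y$ on $[0,\xi_1)$. The upper bound in \eqref{eq:s2} gives
\[
  S(\xi)\ge c\int_0^\xi\frac{\cos^2u}{1+u}\,du\ge c\log(1+\xi).
\]
Hence $\xi_1\le e^{c'/\eps}$, $y(\xi_1)=0$, and $\bar s:=s(\xi_1)\le e^{c'/\eps}$.

\textit{Step 2: the return is slow.} Let $\xi_0<\xi_1$ be the first point at which $y=Y/2$. By \eqref{eq:drift}, $\eps S(\xi_0)\ge Y/4$. On $[0,\xi_0]$, the lower bound in \eqref{eq:s2} gives $s^2\ge c(1+\xi)$. So $S(\xi_0)\le c'\log(1+\xi_0)$. Therefore $\xi_0\ge e^{c/\eps}$ and $\bar s\ge e^{c/\eps}$. This proves the last assertion of the lemma.

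\textit{Step 3: some $y_n$ is negative.} At $\xi_1$ we have $|w|\le1$. Continue the orbit for $0\le\xi-\xi_1\le6\bar s/(b\eps)$, for as long as $|w|<5$ and $|s-\bar s|<1$. While these bounds hold, \eqref{eq:w} gives $y=O(1/\bar s)$, and so $ds/d\xi=O(\bar s^{-2})$. The total variation of $s$ is thus $O(1/(\eps\bar s))$, which is $o(1)$ as $\alpha\to\infty$ by Step~2. Also $Br^2/\psi'=(b+o(1))/\bar s$. Integrating \eqref{eq:w} gives, uniformly,
\[
  w(\xi)=w(\xi_1)-\frac{b\eps}{2\bar s}\,(\xi-\xi_1)+o(1).
\]
So $|w|\le4+o(1)$ and $s=\bar s+o(1)$, and the two bounds hold on the whole interval. At the last multiple $n\pi$ in the interval, we have $s_nF(y_n)=w\le-2+o(1)$. Hence $y_n<0$, and $n\le e^{c'/\eps}$ by Step~1. \qed

\subsection{Proof of Proposition~\ref{prop:henon}}
\label{app:henon}
We adapt the rescaling used at homoclinic tangencies~\cite{PT} to the loop; compare \cite{OS,Ho}. Let $\sigma$ be the parameter, with the loop at $\sigma=0$. In the coordinates of \eqref{eq:local}, we may assume that the loop leaves at $(\theta,z)=(0,0)$ and returns through $z=1$. Let $\zeta=\Phi(\theta,z,\sigma)$ be the map along the loop from the cylinder to $\{z=1\}$. Then $\Phi(0,0,0)=0$. At this point $\Phi_\theta$ and $\Phi_z$ are linearly independent over $\R$, because $\Phi$ is induced by a flow. So are $\Phi_\theta$ and $\Phi_\sigma$, because the splitting has nonzero speed.

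For small $h>0$, put $(\theta,z,\sigma)=h(u,q,\mu)$ and $\Psi_h=\Phi/h$. Let $\beta_0$ and $\kappa_0$ be the values of $\beta$ and $\kappa$ at $\sigma=0$. By \eqref{eq:local}, the return map to the cylinder is
\[
  h\bar u=\beta_0\log(1/h)+A_h\pmod{2\pi},\qquad \bar q=h^{\kappa_0-1}V_h,
\]
where
\[
  A_h=\arg\Psi_h-\beta\log|\Psi_h|+(\beta-\beta_0)\log(1/h),\qquad V_h=h^{\kappa-\kappa_0}|\Psi_h|^\kappa .
\]
As $h\to0$, the map $\Psi_h$ tends to the linear part $\Psi_0$ of $\Phi$, and $\beta-\beta_0$ and $\kappa-\kappa_0$ are $O(h)$. Thus, locally where $\Psi_0\neq0$, the functions $A_h$ and $V_h$ converge in $C^8$ to
\[
  A_0=\arg\Psi_0-\beta_0\log|\Psi_0|,\qquad V_0=|\Psi_0|^{\kappa_0}.
\]

Write $\Psi_0(u,0,1)=\Phi_\theta\cdot(u-u_1+iu_2)$, with $u_1,u_2$ real and $u_2\ne0$. On this line,
\[
  \partial_uA_0=-\frac{u_2+\beta_0(u-u_1)}{(u-u_1)^2+u_2^2},
\]
which has a simple zero $u_0$. At $(u_0,0,1)$ we therefore have $\partial_u^2A_0\ne0$. The identity $A_0(t\,\cdot)=A_0-\beta_0\log t$ gives $\partial_\mu A_0=-\beta_0\ne0$ there. Since $(u,q)\mapsto(A_0,V_0)$ is a local diffeomorphism, we also have $\partial_qA_0\,\partial_uV_0\ne0$ there.

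By the implicit function theorem, the equations $\partial_uA_h=0$ and $q=h^{\kappa_0-1}V_h$, with $\mu=1$, have a solution $(u_h,q_h)$ that is continuous in $h$ and tends to $(u_0,0)$. The continuous function $\beta_0\log(1/h)+A_h(u_h,q_h,1)-hu_h$ tends to infinity. So it lies in $2\pi\mathbb{Z}$ along a sequence $h\to0$. For these $h$, the point $(u_h,q_h)$ is fixed by the return map at $\mu=1$.

Set $e=h^{\kappa_0/2-1}$, which tends to $0$ because $\kappa_0>2$, and substitute
\[
  u=u_h+hX_1,\qquad q=q_h+h^2e\,X_2,\qquad \mu=1+h^2L .
\]
Taylor's formula gives
\begin{align*}
  \bar X_1&=\partial_\mu A_h\,L+\tfrac12\partial_u^2A_h\,X_1^2+e\,\partial_qA_h\,X_2+O(h),\\
  \bar X_2&=e\,\partial_uV_h\,X_1+O(h),
\end{align*}
in $C^4$ on bounded sets. The four derivatives are evaluated at $(u_h,q_h,1)$ and have nonzero limits.

Put $\mathsf{b}=e^2|\partial_qA_h\,\partial_uV_h|$. Multiplying $X_1$, $X_2$, and $L$ by constants bounded away from zero and infinity brings the map to the form
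\[
  \bigl(M-X_1^2+\sqrt{\mathsf{b}}\,X_2,\ \pm\sqrt{\mathsf{b}}\,X_1\bigr)+O(h).
\]
Now set $X_i=Mx_i$. Since $\mathsf{b}$ is comparable to $h^{\kappa_0-2}$ and $\kappa_0-2<1/5$, we have $h=o(\mathsf{b}^4)$. This gives \eqref{eq:henon}.

Finally, the orbits in question enter $\{z=1\}$ with $|\zeta|$ comparable to $h$. Their passage near the equilibrium takes time $\rho^{-1}\log(1/h)+O(1)$. All but a bounded part of this time is spent in any prescribed neighborhood of the equilibrium, and the rest of the return takes bounded time. \qed

\end{document}
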